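\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fa}{\mathfrak a}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Lagrange multipliers and exact relaxation for backward linear-quadratic control with random coefficients and nonlinear mean-field interaction}
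\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a controlled linear backward stochastic differential equation with bounded random coefficients and a nonnegative quadratic cost that is uniformly positive in the control. Xiong, Xu and Yang represented the optimal control by Lagrange multipliers when the means of the state and the control enter the equation linearly and the cost through a nonnegative quadratic form. We let the means enter through a Lipschitz $C^1$ drift and a $C^1$ cost with a gradient of linear growth and a negative part of linear growth. No convexity in the means is assumed. We show that the multiplier operator is a compact perturbation of a matrix function built from harmonic means of the weights, and deduce an exact relaxation of the problem. A relaxed optimal control always exists. Every optimal control, relaxed or not, has the multiplier representation and satisfies a global minimum condition. For drifts affine in $(\E Z,\E u)$, we find the necessary and sufficient condition for weak lower semicontinuity of the cost at all terminal states. It implies existence, and its constant is sharp for existence. In the linear-quadratic case, the multiplier equation is solvable for all attainable means only if the control coefficient $B$ vanishes, whereas the optimal means and multipliers always form the unique solution of a Fredholm equation of the second kind.
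\end{abstract}

\noindent\textbf{Keywords}: extended Lagrange multiplier method, mean-field control, backward stochastic differential equation, random coefficients, nonconvex cost, Young measure.

\noindent\textbf{AMS Subject Classification}: 49N10, 49J45, 60H10, 93E20.

\section{Introduction}

Let $(\Omega,\cF,\mathbb P)$ carry a one-dimensional Brownian motion $W$ with augmented filtration $\mathbb F=\{\cF_t\}$. Fix $T>0$ and a square-integrable $\cF_T$-measurable vector $\xi$. The state $(Y,Z)$, with values in $\RR^n\times\RR^n$, solves the mean-field backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dY&=\{AY+CZ+Bu+b(s,\E Y,\E Z,\E u)\}\,ds+Z\,dW,\quad s\in[0,T],\\
Y(T)&=\xi .
\end{aligned}\right.
\end{equation}
The control $u$ ranges over the space $\cU$ of square-integrable, progressively measurable, $\RR^m$-valued processes. Its cost is
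\begin{equation}\label{cost}
\begin{aligned}
J(u)={}&\la GY(0),Y(0)\ra+\E\int_0^T\big[\la QY,Y\ra+\la RZ,Z\ra+\la Nu,u\ra\big]ds\\
&+\int_0^TF(s,\E Y,\E Z,\E u)\,ds .
\end{aligned}
\end{equation}
The coefficients $A,B,C,Q,R,N$ and the function $b$ are random.

\medskip
\noindent\textbf{Problem (MF-BC).} Find $u^*\in\cU$ with $J(u^*)=\inf_{u\in\cU}J(u)$.
\medskip

Linear-quadratic (LQ) control of BSDEs goes back to Lim and Zhou \cite{LZ}. For deterministic coefficients, mean-field terms were added by Li, Sun and Xiong \cite{LSX}, and indefinite weights were treated by Sun, Wu and Xiong \cite{SWX}. Sun and Wang \cite{SW} handled random coefficients without mean-field terms.

When random coefficients and mean-field terms occur together, the system no longer splits into a mean and a centered part. For forward equations, Xiong and Xu \cite{XX} introduced an extended Lagrange multiplier method to deal with this. More recently, Shao, Xu and Zhang \cite{SXZ} used Lagrange duality for a terminal mean-field cost, and Wei and Yong \cite{WY} developed an operator Lyapunov--Riccati theory. Both papers concern forward LQ problems.

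The closest work is that of Xiong, Xu and Yang \cite{XXY}. They study Problem (MF-BC) with $R$ uniformly positive and
\begin{equation}\label{LQ}
b(s,y)=\bar D(s)y,\qquad F(s,y)=\la\bar{\cQ}(s)y,y\ra ,
\end{equation}
where $\bar D=(\bar A,\bar C,\bar B)$ is bounded and random, and $\bar{\cQ}=\E\diag(\bar Q,\bar R,\bar N)\ge0$ is bounded. (Our sign for the drift is that of their optimality system.) They first prescribe the means and then optimize over them. Their main result \cite[Theorem 3.9]{XXY} expresses the optimal control through a forward-backward system and two deterministic operator equations, one for the multipliers and one for the optimal means. They leave open whether the multiplier equation has a unique solution.

The present paper makes three contributions.
\begin{itemize}
\item We extend the multiplier representation from \eqref{LQ} to Lipschitz $C^1$ drifts $b$ and nonconvex $C^1$ costs $F$ with the growth stated in (H3) below. The weight $R$ need only be nonnegative. We prove that the multipliers exist at every optimum and that they satisfy a global minimum condition.
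\item We compute the exact price of rapid oscillations of the means. This gives a relaxed problem that has the same value and is always solvable. For $b$ affine in $(\E Z,\E u)$, it also gives the exact amount of concavity in $F$ that is compatible with weak lower semicontinuity of $J$. An example shows that existence can fail as soon as this amount is exceeded.
\item For the data \eqref{LQ}, we answer the question on the multiplier equation. Unless $B=0$, some attainable means have no multiplier, and multipliers need not be unique. The optimal means and multipliers are nevertheless given by one uniquely solvable Fredholm equation of the second kind.
\end{itemize}

The two-step scheme is due to \cite{XX,XXY}. Relaxation by parametrized measures is due to Young \cite{Young}. The idea of reading the limit of a quadratic form along an oscillating sequence from a principal part is familiar from Tartar's work \cite{Tartar}. Global maximum principles with a quadratic correction originate with Peng \cite{Peng}; for controlled BSDEs see Dokuchaev and Zhou \cite{DZ}. The new ingredient here is the principal part of the multiplier operator under random coefficients (Theorem \ref{th:K}).

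Section \ref{s2} fixes the assumptions and the basic estimates. Section \ref{s3} states the results, ending with the main result, Theorem \ref{main}. Theorem \ref{th:K} is proved in Section \ref{s4}. The two steps of the method are carried out in Section \ref{s5}, and Section \ref{s6} proves Theorem \ref{main}.

\section{Preliminaries}\label{s2}

Put $\ell=2n+m$ and
\[
\Theta=(Y,Z,u),\qquad D=(A,C,B),\qquad \cQ=\diag(Q,R,N).
\]
Vectors of $\RR^\ell$ are split in the same way as $\Theta$. In particular, means are written $\eta=(\alpha,\beta,\gamma)$ and multipliers $\lambda=(\lambda_1,\lambda_2,\lambda_3)$. We use the following notation.
\begin{itemize}
\item $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $\E_t=\E[\,\cdot\,|\cF_t]$.
\item $L^2_{\mathbb F}$ is the space of progressively measurable processes with $\|\phi\|^2=\E\int|\phi|^2ds<\infty$. Its deterministic $\RR^\ell$-valued elements form the space $\LL$.
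\item $L^{2,c}_{\mathbb F}$ is the space of continuous adapted processes with $\|\phi\|_c^2=\E\sup_s|\phi(s)|^2<\infty$. We set $\|\Theta\|_*=\|Y\|_c+\|Z\|+\|u\|$.
\item $[f]$ is the norm $\|\cdot\|_c$ of the primitive of $f$ that vanishes at the initial time.
\end{itemize}
The following assumptions are in force throughout.
\begin{itemize}
\item[\bf(H1)] $A,C,B$ are bounded and progressively measurable.
\item[\bf(H2)] $Q,R,N$ are bounded, progressively measurable, symmetric and nonnegative, and $N\ge\delta I$ for some $\delta>0$. The matrix $G$ is constant, symmetric and nonnegative.
\item[\bf(H3)] The functions $b:[0,T]\times\Omega\times\RR^\ell\to\RR^n$ and $F:[0,T]\times\RR^\ell\to\RR$ are $C^1$ in $y\in\RR^\ell$. For fixed $y$, $b$ is progressively measurable and $F$ is measurable. For some constant $c$,
\begin{gather*}
|b(s,0)|+|\nabla b(s,y)|+|F(s,0)|\le c,\\
|\nabla F(s,y)|\le c(1+|y|),\qquad F(s,y)\ge-c(1+|y|).
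\end{gather*}
\end{itemize}
The data \eqref{LQ} satisfy (H3). The letter $K$ denotes constants that depend only on $T$, $\delta$ and these bounds, unless more is stated.

\begin{lemma}\label{l:bsde}
Equation \eqref{state} has a unique solution in $L^{2,c}_{\mathbb F}\times L^2_{\mathbb F}$. This remains true for any drift $b$ that is $c$-Lipschitz in $y$ with $b(\cdot,0)\in L^2_{\mathbb F}$. If the drift is $\bar D(s)y+f(s)$ with $|\bar D|\le c$, then
\begin{equation}\label{est1}
\|\Theta\|_*\le K\big(\|\xi\|_2+\|u\|+[f]\big).
\end{equation}
\end{lemma}
\begin{proof}
Existence, uniqueness and the estimate with $\|f\|$ in place of $[f]$ follow from the usual contraction in an exponentially weighted norm, since $|\E\phi|^2\le\E|\phi|^2$; compare \cite[Theorem 3.2]{XX}. Let $I_f=\int_0^\cdot f\,ds$. Then $Y-I_f$ solves the same equation with terminal value $\xi-I_f(T)$ and source $AI_f+\bar A\,\E I_f$, where $\bar A$ is the first block of $\bar D$. This gives \eqref{est1}.
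\end{proof}

By the mean value theorem, \eqref{est1} also applies to the difference of two solutions with $C^1$ drifts. We write $\Theta^v$ for the solution with control $v$, terminal value $0$ and drift $b=0$.

Next, let $t\in[0,T]$, $\Gamma\in\{0,G\}$, $x\in L^2(\Omega,\cF_t)$ and $f,g\in L^2_{\mathbb F}$. Consider on $[t,T]$ the following system, which has no mean-field terms:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&dY=(D\Theta+f)\,ds+Z\,dW,\\
&dX=(-A^\top X+QY+g_1)\,ds+(-C^\top X+RZ+g_2)\,dW,\\
&Nu-B^\top X+g_3=0,\\
&Y(T)=\xi,\qquad X(t)=\Gamma Y(t)+x .
\end{aligned}\right.
\end{equation}
Put
\[
\fa(\Theta,\Theta')=\E\la\Gamma Y(t),Y'(t)\ra+\E\int_t^T\la\cQ\Theta,\Theta'\ra\,ds,\qquad \fa(\Theta)=\fa(\Theta,\Theta).
\]
\emph{Unless another choice is specified, $t=0$, $\Gamma=G$ and $x=0$.} Thus $J(u)=\fa(\Theta)+\int_0^TF(s,\E\Theta)\,ds$.

Suppose that $(X,\Theta)$ satisfies \eqref{sys} except possibly for the third line, and put $\rho=Nu-B^\top X+g_3$. Let $\Theta'=(Y',Z',u')$ solve the first line with a source $f'$ and $Y'(T)=0$. It\^o's formula for $\la X,Y'\ra$ gives
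\begin{equation}\label{ito}
\fa(\Theta,\Theta')+\E\la x,Y'(t)\ra+\E\int_t^T\la g,\Theta'\ra\,ds
=\E\int_t^T\big[\la\rho,u'\ra-\la X,f'\ra\big]ds .
\end{equation}

\begin{lemma}\label{l:sys}
System \eqref{sys} has a unique square-integrable solution, and
\begin{equation}\label{est2}
\|X\|_c+\|\Theta\|_*\le K\Big(\|\xi\|_2+\|x\|_2+[f]+\Big\|\int_t^T|g_1|\,ds\Big\|_2+\|g_2\|+\|g_3\|\Big).
\end{equation}
\end{lemma}
\begin{proof}
Given $u$, the two differential equations determine $\Theta=\Theta_0+\Theta^u$ and then $X$. Here $\Theta_0$ is the state for the control $0$. By \eqref{ito}, $\rho=0$ if and only if
\[
\fa(\Theta^u,\Theta^v)=-\fa(\Theta_0,\Theta^v)-\E\la x,Y^v(t)\ra-\E\int_t^T\la g,\Theta^v\ra\,ds\quad\text{for all }v .
\]
The left side is a bounded symmetric form with $\fa(\Theta^v)\ge\delta\|v\|^2$. By \eqref{est1}, the right side is at most $\|v\|$ times the right side of \eqref{est2}. So there is a unique $u$, and it obeys the bound. The bounds for $Y,Z$ and $X$ follow from \eqref{est1} and the standard estimate for linear SDEs.
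\end{proof}

A \emph{Young measure} is a measurable family $\nu=(\nu_s)_{s\in[0,T]}$ of probability measures on $\RR^\ell$. We abbreviate
\[
\iint\psi\,d\nu=\int_0^T\!\!\int\psi(s,h)\,\nu_s(dh)\,ds,\qquad \psi^\nu(s,y)=\int\psi(s,y+h)\,\nu_s(dh).
\]
We use two classical facts; see \cite{Ball} and \cite[Chapters 6 and 7]{Ped}.
\begin{itemize}
\item[\bf(Y1)] A bounded sequence $h_k$ in $\LL$ has a subsequence that \emph{generates} a Young measure $\nu$ with $\iint|h|^2d\nu<\infty$, in the following sense. Let $\psi$ be any Carath\'eodory function. If the functions $\psi(\cdot,h_k)$ are uniformly integrable, they converge weakly in $L^1$ to $\int\psi(\cdot,h)\,\nu_\cdot(dh)$. If only their negative parts are uniformly integrable, then $\liminf\int_0^T\psi(s,h_k)\,ds\ge\iint\psi\,d\nu$.
\item[\bf(Y2)] Every Young measure with $\iint|h|^2d\nu<\infty$ is generated by a sequence $h_k$ for which $|h_k|^2$ is uniformly integrable.
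\end{itemize}

\begin{lemma}\label{l:drift}
Let $\eta\in\LL$. If $h_k$ is bounded in $\LL$ and generates $\nu$, then $[b(\cdot,\eta+h_k)-b^\nu(\cdot,\eta)]\to0$. If $h_k\wto0$ in $\LL$ and $\bar D$ is a bounded process, then $[\bar Dh_k]\to0$.
\end{lemma}
\begin{proof}
Fix $\omega$. In both cases the functions in brackets are bounded in $L^2(0,T)$ by a deterministic constant and tend weakly to $0$; in the first case this follows from (Y1). So their primitives tend to $0$ uniformly and boundedly. Dominated convergence in $\omega$ finishes the proof.
\end{proof}

\section{Main results}\label{s3}

Following \cite{XXY}, we first prescribe the means and then let them vary.

\medskip
\noindent\textbf{Step 1: Prescribed means.} Call $\eta\in\LL$ \emph{attainable} if it is the mean $\E\Theta$ for some control.

\medskip
\noindent\textbf{Problem (a).} For attainable $\eta$, minimize $J(u)$ subject to $\E\Theta=\eta$.
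\medskip

Under this constraint, $b(\cdot,\eta)$ is a known source. For $\lambda\in\LL$, the minimizer of the Lagrangian $\fa(\Theta)+2\la\lambda,\E\Theta-\eta\ra_{\LL}$ is given by \eqref{sys} with $f=b(\cdot,\eta)$ and $g=\lambda$. We call $\lambda$ a \emph{multiplier} for $\eta$ if this solution has mean $\eta$. Its control then solves Problem (a).

Let $\eta^0(\eta)$ be the mean of the solution for $\lambda=0$. Let $-\cK\lambda$ be the mean of the solution of \eqref{sys} with $\xi=0$, $f=0$ and $g=\lambda$. By linearity, $\lambda$ is a multiplier for $\eta$ exactly when
\begin{equation}\label{mult}
\cK\lambda=\eta^0(\eta)-\eta .
\end{equation}
For the data \eqref{LQ}, this is equation (3.11) of \cite{XXY}, with $\cK=-\mathcal L$.

To describe $\cK$, let $(X^{t,x},\Theta^{t,x})$ solve \eqref{sys} on $[t,T]$ with $\Gamma=0$, $\xi=0$, $f=0$ and $g=0$. Let $e_1,\dots,e_n$ be the standard basis of $\RR^n$. Define $\Sigma(t)$ and $\Xi^t(s)$ to be the matrices with columns $-Y^{t,e_j}(t)$ and $\Theta^{t,e_j}(s)$, respectively.

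\begin{lemma}\label{l:Sigma}
For $x\in L^2(\Omega,\cF_t)$ we have $Y^{t,x}(t)=-\Sigma(t)x$ and $\Theta^{t,x}=\Xi^tx$. The matrix $\Sigma(t)$ is symmetric, $0\le\Sigma(t)\le KI$ and $\Sigma(T)=0$. The map $t\mapsto\Sigma(t)$ is continuous into $L^4(\Omega)$. Moreover, $\Sigma(0)=0$ if and only if $B=0$ almost everywhere.
\end{lemma}

Thus $\Sigma$ is the decoupling field of \eqref{sys}. For uniformly positive $R$, the papers \cite{SW,XXY} decouple this system by a stochastic Riccati equation. We use only the definition above. Set
\begin{equation}\label{M}
\cM(s)=\diag\Big(0,\ \E\big[(I+\Sigma(s)R(s))^{-1}\Sigma(s)\big],\ \E\big[N(s)^{-1}\big]\Big).
\end{equation}
This is a bounded, symmetric, nonnegative matrix function. It does not depend on $b$, $F$, $G$ or $\xi$. We also write $\cM$ for the corresponding multiplication operator on $\LL$.

\begin{theorem}\label{th:K}
The operator $\cK$ is bounded, self-adjoint and nonnegative on $\LL$, and $\cK-\cM$ is compact.
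\end{theorem}

The next result answers the question raised in \cite{XXY}.

\begin{theorem}\label{th:mult}
Let $b(s,y)=\bar D(s)y$ with $\bar D$ bounded, and fix $\xi$.
\begin{itemize}
\item[(i)] Every attainable $\eta$ has a multiplier if and only if $B=0$ almost everywhere.
\item[(ii)] The kernel of $\cK$ consists of those $\lambda$ for which $B^\top\Psi=\lambda_3$ almost everywhere, where
\[
d\Psi=(-A^\top\Psi+\lambda_1)\,ds+(-C^\top\Psi+\lambda_2)\,dW,\qquad\Psi(0)=0 .
\]
It is infinite-dimensional if $A,B,C$ are deterministic.
\end{itemize}
\end{theorem}

\noindent\textbf{Step 2: Optimizing the means.} Without convexity, the means of a minimizing sequence may oscillate in time and the infimum need not be attained. We therefore allow such oscillations in the second problem. Let $V_s=\Ran\cM(s)$ and
\[
q_s(h)=\lim_{\epsilon\downarrow0}\la(\cM(s)+\epsilon I)^{-1}h,h\ra .
\]
The limit is increasing. We have $q_s(\cM(s)z)=\la\cM(s)z,z\ra$, $q_s=+\infty$ outside $V_s$, and $q_s(h)\ge|h|^2/K$. If $\Sigma(s)$ is almost surely invertible, then
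\[
q_s(0,\beta,\gamma)=\big\la\big(\E[(\Sigma^{-1}+R)^{-1}]\big)^{-1}\beta,\beta\big\ra+\big\la\big(\E[N^{-1}]\big)^{-1}\gamma,\gamma\big\ra .
\]
So $q_s$ is formed from the harmonic means of $\Sigma^{-1}+R$ and $N$.

A \emph{relaxed control} is a pair $(u,\nu)$, where $u\in\cU$ and $\nu$ is a Young measure with
\[
\int h\,\nu_s(dh)=0\ \text{ for a.e. }s,\qquad\iint q\,d\nu<\infty .
\]
Its state $\Theta$ solves \eqref{state} with $b$ replaced by $b^\nu$. Its cost is
\[
\bar J(u,\nu)=\fa(\Theta)+\int_0^TF^\nu(s,\E\Theta)\,ds+\iint q\,d\nu .
\]
Ordinary controls correspond to $\nu_s=\delta_0$, the Dirac mass at the origin.

\medskip
\noindent\textbf{Problem (b).} Minimize $\bar J$ over all relaxed controls.

\begin{theorem}\label{th:relax}
\begin{itemize}
\item[(i)] If $u_k\wto u$ in $\cU$, there is a relaxed control $(u,\nu)$ with $\bar J(u,\nu)\le\liminf J(u_k)$.
\item[(ii)] For every relaxed control $(u,\nu)$, there are $u_k\wto u$ in $\cU$ with $\limsup J(u_k)\le\bar J(u,\nu)$.
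\end{itemize}
\end{theorem}

We can now state the main theorem. Given a process $X$, define
\begin{equation}\label{H}
H(s,y)=F(s,y)-2\,\E\la X(s),b(s,y)\ra .
\end{equation}

\begin{theorem}\label{main}
Let (H1)--(H3) hold.
\begin{itemize}
\item[(i)] Problem (b) has a solution, and $\min\bar J=\inf J$. In particular, $u^*$ solves Problem (MF-BC) if and only if $(u^*,\delta_0)$ solves Problem (b).

\item[(ii)] Let $(u^*,\nu)$ solve Problem (b), and let $\Theta^*$ be its state. There are $\eta^*,\lambda^*\in\LL$ and a process $X^*$ such that $(X^*,\Theta^*)$ is the unique solution of \eqref{sys} with $f=b^\nu(\cdot,\eta^*)$ and $g=\lambda^*$. In particular,
\begin{equation}\label{ustar}
u^*=N^{-1}(B^\top X^*-\lambda_3^*).
\end{equation}
With $H$ formed from $X^*$, the means and multipliers satisfy
\begin{equation}\label{cons}
\eta^*=\E\Theta^*,\qquad 2\lambda^*(s)=\nabla H^\nu(s,\eta^*(s)).
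\end{equation}
For a.e.\ $s$, the measure $\nu_s$ is carried by the global minimizers on $V_s$ of
\[
\Phi_s(h)=H(s,\eta^*(s)+h)+q_s(h)-2\la\lambda^*(s),h\ra .
\]
Thus every optimal control of Problem (MF-BC) has the form \eqref{ustar}, with $\lambda^*$ a multiplier for $\eta^*$, and for a.e.\ $s$ and all $z\in\RR^\ell$,
\begin{equation}\label{weier}
H(s,\eta^*+\cM z)-H(s,\eta^*)-2\la\lambda^*,\cM z\ra+\la\cM z,z\ra\ge0 .
\end{equation}

\item[(iii)] Let $b$ be affine in $(\beta,\gamma)$ for each $\alpha$. Then $J$ is sequentially weakly lower semicontinuous on $\cU$ for every terminal state $\xi$ if and only if, for a.e.\ $s$ and all $y\in\RR^\ell$,
\begin{equation}\label{C}
z\longmapsto F(s,y+\cM(s)z)+\la\cM(s)z,z\ra\quad\text{is convex.}
\end{equation}
In that case Problem (MF-BC) has an optimal control for every $\xi$.

\item[(iv)] Let $F$ be convex in $(\beta,\gamma)$, and let $\nabla b$ be $L$-Lipschitz in $(\beta,\gamma)$. There is $L_0>0$, depending only on $T$, $\delta$, the bounds in (H1)--(H3) and $\|\xi\|_2$, such that Problem (MF-BC) has an optimal control if $L<L_0$.

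\item[(v)] Let $b$ be affine and $F$ convex in $y$. Then the optimal control is unique, and \eqref{cons} with $\nu_s=\delta_0$ has exactly one solution $(\eta^*,\lambda^*)\in\LL\times\LL$. For the data \eqref{LQ}, this system reads
\begin{equation}\label{fred}
\eta-\E\Theta=0,\qquad \lambda-\bar{\cQ}\eta+\E[\bar D^\top X]=0 ,
\end{equation}
where $(X,\Theta)$ solves \eqref{sys} with $f=\bar D\eta$ and $g=\lambda$. Its linear part in $(\eta,\lambda)$ is boundedly invertible, and is a compact perturbation of the invertible multiplication operator
$\left(\begin{smallmatrix}I&\cM\\-\bar{\cQ}&I\end{smallmatrix}\right)$.
\end{itemize}
\end{theorem}

\begin{remark}
Parts (ii) and (v) contain the representation of \cite[Theorem 3.9]{XXY}. They add the existence of the multipliers and remove the lower bound on $R$. Equation (3.18) of that paper, for the optimal means, is replaced by the second equation in \eqref{fred}. The first equation in \eqref{fred} is \eqref{mult}. By Theorem \ref{th:mult} it is ill-posed on its own when $B\ne0$, although the pair is well posed.
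\end{remark}

\begin{remark}
For $F$ of class $C^2$, condition \eqref{C} says that
\[
\cM^{1/2}\,\nabla^2F\,\cM^{1/2}\ge-2I .
\]
It puts no restriction on the dependence on $\E Y$. It characterizes lower semicontinuity, and we do not claim that it is necessary for existence in each particular problem. Likewise, outside the convex case the conditions in (ii) are only necessary. The next example, modelled on Bolza's classical one, shows that the constant in \eqref{C} cannot be improved in the existence statement.
\end{remark}

\begin{example}
Take $n=m=1$, $A=C=Q=G=0$, $B=R=N=1$, $\xi=0$ and $b(s,\alpha,\beta,\gamma)=\beta$. Then $\Sigma(s)=T-s$ and $\cM=\diag(0,1/w,1)$, where $w(s)=1+(T-s)^{-1}$. For $\kappa\ge0$, let
\[
F(s,\alpha,\beta,\gamma)=\alpha^2+2\kappa\,w(s)\mathbf 1_{\{s\le T/2\}}(\cos\beta-1).
\]
Condition \eqref{C} holds exactly for $\kappa\le1$, so an optimal control exists for these $\kappa$. We show that none exists for $\kappa>1$.

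Let $(\alpha,\beta,\gamma)$ be the means for a control $u$. For deterministic $z\in L^2(0,T)$, put $X=\int_0^\cdot z\,dW$. It\^o's formula for $XY$ gives $\int_0^Tz\beta\,ds=-\E\int_0^TX(u-\gamma)\,ds$. Also $\|X\|^2=\int_0^T(T-s)z^2ds$. Taking the supremum over $z$ yields $\|u-\gamma\|^2\ge\int_0^T\beta^2/(T-s)\,ds$. Since $\E Z^2\ge\beta^2$, it follows that
\[
J(u)\ge\int_0^T(\alpha^2+\gamma^2)\,ds+\int_0^{T/2}w\,\varphi(\beta)\,ds,\qquad\varphi(\beta)=\beta^2+2\kappa(\cos\beta-1).
\]
For $\kappa>1$, the even function $\varphi$ has a negative minimum, attained at some $\beta_\kappa\ne0$. Let $\nu_s$ give mass $1/2$ to each of $(0,\pm\beta_\kappa,0)$ for $s\le T/2$, and let $\nu_s=\delta_0$ afterwards. Then $\bar J(0,\nu)=\varphi(\beta_\kappa)\int_0^{T/2}w\,ds$. By Theorem \ref{main}(i) and the lower bound, this number is $\inf J$.

An optimal control would therefore have $\alpha=\gamma=0$, and $\varphi(\beta)<0$ a.e.\ on $(0,T/2)$. But $\dot\alpha=\gamma+\beta$ forces $\beta=0$, and $\varphi(0)=0$.
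\end{example}

\section{The proof to Theorem \ref{th:K}}\label{s4}

We begin with the decoupling field.

\begin{proof}[Proof of Lemma \ref{l:Sigma}]
For $\Omega_0\in\cF_t$, uniqueness shows that the solution with initial value $\mathbf 1_{\Omega_0}x$ is $\mathbf 1_{\Omega_0}(X^{t,x},\Theta^{t,x})$. This gives the two formulas for simple $x$. With \eqref{est2}, it also gives
\[
|\Sigma(t)|^2+\E_t\int_t^T|\Xi^t|^2ds\le K\quad\text{a.s.}
\]
The formulas then extend to all $x$ by density. By \eqref{ito},
\begin{equation}\label{sym}
\E\la x,\Sigma(t)x'\ra=\E\int_t^T\la\cQ\Theta^{t,x},\Theta^{t,x'}\ra\,ds .
\end{equation}
Hence $\Sigma(t)$ is symmetric and nonnegative. Clearly $\Sigma(T)=0$.

If $B=0$, then $\Theta^{0,x}=0$, so $\Sigma(0)=0$. Conversely, let $\Sigma(0)=0$. By \eqref{sym} the control $u^{0,x}$ vanishes, so $\Theta^{0,x}=0$. Then $X^{0,x}$ solves $dX=-A^\top X\,ds-C^\top X\,dW$ and $B^\top X^{0,x}=0$, for every $x\in\RR^n$. The fundamental matrix of this SDE is invertible, so $B=0$.

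Since $\Sigma$ is bounded, it remains to prove continuity in $L^2(\Omega)$. Let $e$ be a basis vector. For $s\ge t$, uniqueness gives $Y^{t,e}(s)=-\Sigma(s)X^{t,e}(s)$. Therefore
\[
(\Sigma(s)-\Sigma(t))e=\Sigma(s)\big(e-X^{t,e}(s)\big)-\big(Y^{t,e}(s)-Y^{t,e}(t)\big),
\]
which tends to $0$ in $L^2(\Omega)$ as $s\downarrow t$.

For left continuity, let $r<t$. On $[r,t]$ put $X=e$, $u=0$ and $Y(s)=-\E_s[\Sigma(t)]e$, and let $Z$ be the integrand of the martingale $Y$. Continue on $[t,T]$ with $(X^{t,e},\Theta^{t,e})$. The result solves \eqref{sys} on $[r,T]$ with $\Gamma=0$, $x=e$ and $\xi=0$. The sources vanish after $t$, and on $[r,t]$ they are
\[
f=-AY-CZ,\qquad g=(A^\top e-QY,\ C^\top e-RZ,\ B^\top e).
\]
Here $Y$ is bounded and $\E\int_r^t|Z|^2ds\le\|\Sigma(t)-\E_r\Sigma(t)\|_2^2$. Comparing with $(X^{r,e},\Theta^{r,e})$ by \eqref{est2}, we get
\[
\|\Sigma(r)-\E_r\Sigma(t)\|_2\le K\big(\sqrt{t-r}+\|\Sigma(t)-\E_r\Sigma(t)\|_2\big).
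\]
Brownian martingales are continuous, so $\Sigma(r)\to\Sigma(t)$ as $r\uparrow t$.
\end{proof}

We record some matrix identities. For symmetric nonnegative $S,S',R$, let
\[
\Pi(S,R)=S^{1/2}(I+S^{1/2}RS^{1/2})^{-1}S^{1/2}.
\]
Then
\begin{gather}
\Pi(S,R)=(I+SR)^{-1}S,\qquad (I+SR)^{-1}=I-\Pi(S,R)R,\label{mat1}\\
\Pi(S,R)-\Pi(S',R)=(I+SR)^{-1}(S-S')(I+RS')^{-1}.\notag
\end{gather}
So, on bounded sets, $(I+SR)^{-1}$ is bounded, $\Pi$ is Lipschitz in $S$, and $S/K\le\Pi(S,R)\le S$. Let $\cM_2(s)=\E\,\Pi(\Sigma(s),R(s))$ be the middle block of $\cM(s)$. It is measurable in $s$, because $\Sigma$ is continuous into $L^4(\Omega)$. It satisfies
\begin{equation}\label{M2}
K^{-1}\E\Sigma(s)\le\cM_2(s)\le\E\Sigma(s).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:K}]
Equip $\cU$ with the equivalent inner product $\fa(\Theta^u,\Theta^v)$, and define $\cE:\cU\to\LL$ by $\cE v=\E\Theta^v$. By \eqref{ito}, the control in the definition of $\cK\lambda$ is $-\cE^*\lambda$. Thus
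\begin{equation}\label{EE}
\cK=\cE\cE^*,
\end{equation}
and $\cK$ is bounded, self-adjoint and nonnegative.

\emph{Off-diagonal blocks.} Let $\lambda$ vanish after time $t$, and let $(X,\Theta)$ be the corresponding solution. On $[t,T]$ it equals $(X^{t,x},\Theta^{t,x})$ with $x=X(t)$. Hence
\[
(\cK\lambda)(s)=-\E[\Xi^t(s)X(t)],\qquad s>t .
\]
The map $\lambda\mapsto X(t)$ is bounded into $L^2(\Omega)$. The map $x\mapsto\E[\Xi^t(\cdot)x]$ is Hilbert--Schmidt, since its kernel is square-integrable. So $\mathbf 1_{(t,T]}\cK\mathbf 1_{(0,t]}$ is compact, and so is its adjoint.

\emph{Diagonal blocks.} Let
\[
\varpi(\epsilon)=\sqrt\epsilon+\sup_{|s-s'|\le\epsilon}\|\Sigma(s)-\Sigma(s')\|_4 .
\]
By Lemma \ref{l:Sigma}, $\varpi(\epsilon)\to0$ as $\epsilon\to0$. We claim that for $r<t$,
\begin{equation}\label{block}
\big\|\mathbf 1_{(r,t]}(\cK-\cM)\mathbf 1_{(r,t]}\big\|\le K\varpi(t-r).
\end{equation}
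Let $\lambda$ vanish outside $(r,t]$, with $\|\lambda\|=1$. On $[0,t]$ define
\begin{gather*}
Z^0=-\Pi(\Sigma(r),R)\lambda_2,\qquad u^0=-N^{-1}\lambda_3,\\
X^0=\int_0^\cdot(RZ^0+\lambda_2)\,dW,\qquad Y^0=\int_0^\cdot Z^0\,dW .
\end{gather*}
These processes are adapted and vanish on $[0,r]$. By \eqref{mat1}, $Y^0=-\Sigma(r)X^0$. The quadratic variation of $X^0$ is at most $K$, so $\E\sup|X^0|^4\le K$. Therefore
\[
j=(\Sigma(r)-\Sigma(t))X^0(t)\quad\text{satisfies}\quad\|j\|_2\le K\varpi(t-r).
\]
Write $Y^1(s)=\E_sj=\E j+\int_0^sZ^1dW$. Then $Y^0(t)+Y^1(t)=-\Sigma(t)X^0(t)$. So $(X^0,Y^0+Y^1,Z^0+Z^1,u^0)$ can be continued on $[t,T]$, without a jump, by the solution $(X^{t,X^0(t)},\Theta^{t,X^0(t)})$.

The resulting process solves \eqref{sys} on $[0,T]$ with $\Gamma=G$, $\xi=0$ and $x=-G\,\E j$. Its sources vanish after $t$, and on $[0,t]$ they are
\begin{align*}
f&=-A(Y^0+Y^1)-C(Z^0+Z^1)-Bu^0,& g_1&=A^\top X^0-Q(Y^0+Y^1),\\
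g_2&=\lambda_2+C^\top X^0-RZ^1,& g_3&=\lambda_3+B^\top X^0 .
\end{align*}
We estimate the data $(x,f,g-\lambda)$ in the norms of \eqref{est2}.
\begin{itemize}
\item The terms containing $j$, $Y^1$ or $Z^1$ contribute at most $K\|j\|_2$.
\item The terms containing $X^0$ or $Y^0$ are supported in $(r,t]$ and bounded in $\|\cdot\|_c$. They contribute at most $K\sqrt{t-r}$.
\item The terms $CZ^0$, $Bu^0$ and $\lambda_1$ are supported in $(r,t]$ and are measured in $L^1(0,T)$. They also contribute at most $K\sqrt{t-r}$.
\end{itemize}
By \eqref{est2}, the process we have built differs by at most $K\varpi(t-r)$ from the solution that defines $\cK\lambda$. On $(r,t]$,
\[
\E(Y^0,Z^0,u^0)=-\big(0,\ \E[\Pi(\Sigma(r),R)]\lambda_2,\ \E[N^{-1}]\lambda_3\big).
\]
Since $\Pi$ is Lipschitz, this differs from $-\cM\lambda$ by at most $K\varpi(t-r)$ in norm. This proves \eqref{block}.

Now take a finite partition of $[0,T]$ with mesh $\epsilon$. It splits $\cK-\cM$ into finitely many compact off-diagonal blocks and a block-diagonal operator of norm at most $K\varpi(\epsilon)$. So $\cK-\cM$ is a norm limit of compact operators.
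\end{proof}

\section{Solving Problems (a) and (b)}\label{s5}

We keep the operator $\cE$ and the inner product on $\cU$ from the last proof.

\begin{proof}[Proof of Theorem \ref{th:mult}]
(i) Write $\eta^0(\eta)=\eta^0(0)+\cP\eta$. By Lemma \ref{l:drift} and \eqref{est2}, the linear operator $\cP$ is compact. Put $d(\eta)=\eta^0(\eta)-\eta$. Any two states with terminal value $\xi$ and the same source $\bar D\eta$ differ by some $\Theta^v$. Hence $\eta$ is attainable if and only if $d(\eta)\in\Ran\cE$. By \eqref{mult}, it has a multiplier if and only if $d(\eta)\in\Ran\cK$.

If $B=0$, then $\Theta^v=(0,0,v)$ and $\cK=\diag(0,0,\E[N^{-1}])$. The two ranges then coincide.

Conversely, suppose that every attainable mean has a multiplier, and fix an attainable $\eta_1$. Since $\cP$ is compact, the subspace
\[
\cU_0=\{v\in\cU:\cE v\in\Ran(I-\cP)\}
\]
is closed and has finite codimension. Let $v\in\cU_0$, say $\cE v=(I-\cP)\zeta$. Then $d(\eta_1-\zeta)=d(\eta_1)+\cE v$, so $\eta_1-\zeta$ is attainable. Both $\eta_1$ and $\eta_1-\zeta$ have multipliers, whence $\cE v\in\Ran\cE\cE^*$. This shows that
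\[
\cU_0\subset\Ran\cE^*+\ker\cE .
\]
A subspace that contains a closed subspace of finite codimension is closed. The sum above is orthogonal, so $\Ran\cE^*$ is closed. By \eqref{EE}, the spectrum of $\cK$ therefore misses some interval $(0,\epsilon_0)$.

Assume now that $B\ne0$. By Lemma \ref{l:Sigma}, the largest eigenvalue of $\E\Sigma(s)$ is continuous in $s$, positive at $0$ and zero at $T$. So for small $\epsilon$ it lies in $(\epsilon/2,\epsilon)$ on some time interval. By \eqref{M2}, on that interval $\cM(s)$ has an eigenvalue in $[\epsilon/(2K),\epsilon]$. The spectral projection of the multiplication operator $\cM$ for $[\epsilon/(2K),\epsilon]$ thus has infinite rank, and this set meets the essential spectrum of $\cM$. By Theorem \ref{th:K} and Weyl's theorem, it meets the spectrum of $\cK$. For $\epsilon<\epsilon_0$ this is a contradiction.

(ii) It\^o's formula for $\la\Psi,Y^v\ra$ gives
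\[
\la\lambda,\cE v\ra_{\LL}=\E\int_0^T\la\lambda_3-B^\top\Psi,v\ra\,ds .
\]
Since $\ker\cK=\ker\cE^*$, the first assertion follows. If $A,B,C$ are deterministic, the kernel contains $(\dot\psi+A^\top\psi,\,C^\top\psi,\,B^\top\psi)$ for every $\psi\in H^1(0,T;\RR^n)$ with $\psi(0)=0$. Distinct $\psi$ give distinct elements.
\end{proof}

For Problem (b), we use Theorem \ref{th:K} in the following form:
\begin{equation}\label{osc}
\lambda_k\wto0\text{ in }\LL\quad\Longrightarrow\quad\|\cK\lambda_k-\cM\lambda_k\|\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:relax}]
(i) Let $\Theta_k$ be the state of $u_k$. By \eqref{est1}, the means $\E\Theta_k$ are bounded in $\LL$. Pass to a subsequence along which $J(u_k)$ tends to its lower limit, $\E\Theta_k\wto\eta$, and $h_k=\E\Theta_k-\eta$ generates a Young measure $\nu$. Since $h_k\wto0$, almost every $\nu_s$ has mean zero.

Let $\Theta$ solve the first line of \eqref{sys} with control $u$, terminal value $\xi$ and source $b^\nu(\cdot,\eta)$. Put $v_k=u_k-u$. By Lemma \ref{l:drift} and \eqref{est1},
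\[
\|\Theta_k-\Theta-\Theta^{v_k}\|_*\to0 .
\]
Since $v_k\wto0$, this gives $\E\Theta=\eta$, $\|h_k-\cE v_k\|\to0$ and
\[
\fa(\Theta_k)=\fa(\Theta)+\fa(\Theta^{v_k})+o(1).
\]
In particular, $\Theta$ solves \eqref{state} with the drift $b^\nu$.

Fix $\epsilon>0$ and put $\lambda_k=(\cM+\epsilon I)^{-1}h_k$, so that $\lambda_k\wto0$. We expand the square of the norm of $v_k-\cE^*\lambda_k$ in $\cU$ and use \eqref{osc}:
\begin{align*}
\fa(\Theta^{v_k})&\ge2\la\lambda_k,\cE v_k\ra_{\LL}-\la\cK\lambda_k,\lambda_k\ra_{\LL}\\
&=2\la\lambda_k,h_k\ra_{\LL}-\la\cM\lambda_k,\lambda_k\ra_{\LL}+o(1)\\
&\ge\la(\cM+\epsilon I)^{-1}h_k,h_k\ra_{\LL}+o(1).
\end{align*}
By (H3), the negative parts of $F(\cdot,\eta+h_k)$ are uniformly integrable. So (Y1) yields
\[
\lim J(u_k)\ge\fa(\Theta)+\int_0^TF^\nu(s,\eta)\,ds+\iint\la(\cM+\epsilon I)^{-1}h,h\ra\,d\nu .
\]
Let $\epsilon\downarrow0$. By monotone convergence, $\iint q\,d\nu<\infty$ and $\lim J(u_k)\ge\bar J(u,\nu)$.

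(ii) Let $\Theta$ be the state of $(u,\nu)$, and $\eta=\E\Theta$. In this part $K$ may depend on $\xi,u,\nu$, but not on $k$ or $\epsilon$. Choose $h_k$ as in (Y2); then $h_k\wto0$. For $\epsilon>0$ put
\[
\lambda_k=(\cM+\epsilon I)^{-1}h_k,\qquad v_k=\cE^*\lambda_k .
\]
Then $v_k\wto0$. By \eqref{EE}, \eqref{osc} and the uniform integrability of $|h_k|^2$,
\begin{gather}
\lim_k\fa(\Theta^{v_k})=\iint\la\cM(\cM+\epsilon I)^{-2}h,h\ra\,d\nu\le\iint q\,d\nu,\label{up1}\\
\lim_k\|\cE v_k-h_k\|^2=\iint|\epsilon(\cM+\epsilon I)^{-1}h|^2d\nu=:r_\epsilon^2 .\label{up2}
\end{gather}
The measure $\nu_s$ is carried by $V_s$, so $r_\epsilon\to0$ as $\epsilon\downarrow0$ by dominated convergence.

Let $\Theta_k$ be the state of $u+v_k$ in \eqref{state}, and let $\Delta_k=\Theta_k-\Theta-\Theta^{v_k}$. The process $\Delta_k$ has zero control and zero terminal value. Its drift is
\[
D\Delta_k+\bar D_k\E\Delta_k+b(\cdot,\eta+\cE v_k)-b^\nu(\cdot,\eta)
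\]
for some process $\bar D_k$ with $|\bar D_k|\le c$. By \eqref{est1}, Lemma \ref{l:drift} and \eqref{up2},
\[
\limsup_k\|\Delta_k\|_*\le Kr_\epsilon,\qquad\limsup_k\|\E\Theta_k-\eta-h_k\|\le Kr_\epsilon .
\]
By (Y1), $\int_0^TF(s,\eta+h_k)\,ds\to\int_0^TF^\nu(s,\eta)\,ds$. By (H3), the functional $\int_0^TF(s,\cdot)\,ds$ is Lipschitz on bounded subsets of $\LL$. Finally, $\fa(\Theta,\Theta^{v_k})\to0$. With \eqref{up1}, these facts give
\[
\limsup_kJ(u+v_k)\le\bar J(u,\nu)+Kr_\epsilon .
\]
By \eqref{up1}, $\limsup_k\|v_k\|$ is bounded independently of $\epsilon$. The weak topology is metrizable on balls of the separable space $\cU$. A diagonal sequence as $\epsilon\downarrow0$ therefore has the required properties.
\end{proof}

\section{The proof to Theorem \ref{main}}\label{s6}

\noindent\emph{Proof of (i).} For a relaxed control, put $\mu^2=\iint|h|^2d\nu$. By \eqref{est1}, $\|\Theta\|_*\le K(1+\|\xi\|_2+\|u\|+\mu)$. So (H2) and (H3) give
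\begin{equation}\label{coer}
\bar J(u,\nu)\ge\delta\|u\|^2+K^{-1}\mu^2-K(1+\|\xi\|_2+\|u\|+\mu).
\end{equation}
A minimizing sequence for $J$ is therefore bounded and has a weakly convergent subsequence. Theorem \ref{th:relax}(i) provides a relaxed control with $\bar J\le\inf J$. By Theorem \ref{th:relax}(ii), every relaxed control has $\bar J\ge\inf J$.

\medskip
\noindent\emph{Proof of (ii).} First let $(u,\nu)$ be any relaxed control, with state $\Theta$ and mean $\eta$. Consider the second line of \eqref{sys} with $X(0)=GY(0)$ and
\begin{equation}\label{adj}
g=\lambda:=\tfrac12\nabla F^\nu(s,\eta)-\E\big[\nabla b^\nu(s,\eta)^\top X\big].
\end{equation}
This is a linear mean-field SDE with bounded coefficients and a source in $\LL$. By Picard iteration it has a unique solution $X\in L^{2,c}_{\mathbb F}$. With $H$ as in \eqref{H}, we have $2\lambda=\nabla H^\nu(\cdot,\eta)$. Put $\rho=Nu-B^\top X+\lambda_3$.

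Let $(u',\nu')$ be another relaxed control, with state $\Theta'$ and mean $\eta'$. Apply \eqref{ito} to $\Theta'-\Theta$, whose source is $b^{\nu'}(\cdot,\eta')-b^\nu(\cdot,\eta)$. We obtain the exact identity
\begin{equation}\label{diff}
\begin{aligned}
\bar J(u',\nu')-\bar J(u,\nu)={}&\fa(\Theta'-\Theta)+2\,\E\int_0^T\la\rho,u'-u\ra\,ds+\iint q\,d(\nu'-\nu)\\
&+\int_0^T\big[H^{\nu'}(s,\eta')-H^\nu(s,\eta)-2\la\lambda,\eta'-\eta\ra\big]ds .
\end{aligned}
\end{equation}

Now let $(u,\nu)$ be optimal. Fix $v\in\cU$, $z\in\RR^\ell$ and a measurable set $S\subset[0,T]$. For $0<\epsilon<1$, put $p(s)=\cM(s)z$ and $\theta(s)=\epsilon\mathbf 1_S(s)$. Take $u'=u+\epsilon v$, and let $\nu'_s$ be the image of $(1-\theta)\nu_s+\theta\delta_p$ under $h\mapsto h-\theta p$. Then $\nu_s'$ has mean zero, and
\begin{gather*}
\int q_s\,d\nu'_s=(1-\theta)\int q_s\,d\nu_s+\theta(1-\theta)q_s(p),\\
H^{\nu'}(s,y)=(1-\theta)H^\nu(s,y-\theta p)+\theta H(s,y-\theta p+p).
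\end{gather*}
In particular, $(u',\nu')$ is a relaxed control. The last formula also holds with $b$ in place of $H$, so $\|b^{\nu'}(\cdot,\eta)-b^\nu(\cdot,\eta)\|=O(\epsilon)$. By \eqref{est1}, $\|\Theta'-\Theta\|_*=O(\epsilon)$.

The gradient $\nabla H^\nu(s,y)$ is continuous in $y$, and its norm is bounded by a constant times $1+|y|+\int|h|\,d\nu_s$. It therefore defines a continuous Nemytskii operator on $\LL$. Hence the functional $\int_0^TH^\nu(s,\cdot)\,ds$ is Fr\'echet differentiable on $\LL$, with derivative $2\lambda$ at $\eta$. The functional $\int_SH(s,\cdot)\,ds$ is continuous on $\LL$. So the last integral in \eqref{diff} equals
\[
\epsilon\int_S\big[H(s,\eta+p)-H^\nu(s,\eta)-2\la\lambda,p\ra\big]ds+o(\epsilon).
\]
Divide \eqref{diff} by $\epsilon$ and let $\epsilon\downarrow0$. Since $\nu_s$ has mean zero, we get
\[
0\le2\,\E\int_0^T\la\rho,v\ra\,ds+\int_S\Big[\Phi_s(\cM(s)z)-\int\Phi_s\,d\nu_s\Big]ds .
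\]

Taking $S=\emptyset$ gives $\rho=0$. Thus $(X,\Theta)$ solves \eqref{sys} with $f=b^\nu(\cdot,\eta)$ and $g=\lambda$, and it is the only solution by Lemma \ref{l:sys}. This proves \eqref{ustar} and \eqref{cons}.

Next let $S$ be arbitrary and let $z$ range over $\mathbb Q^\ell$. Since $\Phi_s$ is continuous on $V_s$, we obtain $\inf_{V_s}\Phi_s\ge\int\Phi_s\,d\nu_s$ for a.e.\ $s$. So $\nu_s$ is carried by the minimizers of $\Phi_s$. For $\nu_s=\delta_0$ this is \eqref{weier}.

\medskip
\noindent\emph{Proof of (iii).} The measure $\nu_s$ has mean zero and is carried by $V_s\subset\{0\}\times\RR^{n+m}$. Hence $b^\nu=b$, and $(u,\nu)$ has the same state as $u$. With $\eta$ its mean,
\begin{equation}\label{gap}
\bar J(u,\nu)-J(u)=\iint\big[F(s,\eta+h)+q_s(h)-F(s,\eta)\big]d\nu .
\end{equation}
Under \eqref{C}, the integrand is convex on $V_s$ and vanishes at $0$. By Jensen's inequality, \eqref{gap} is nonnegative. Lower semicontinuity now follows from Theorem \ref{th:relax}(i), and existence from part (i).

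Conversely, suppose that $J$ is lower semicontinuous for every $\xi$. By Theorem \ref{th:relax}(ii), \eqref{gap} is nonnegative for all $\xi$, $u$ and $\nu$. Take $\nu_s=\frac12(\delta_{\cM(s)z}+\delta_{-\cM(s)z})$ on a measurable set $S$, and $\nu_s=\delta_0$ elsewhere. It follows that, for a.e.\ $s$ and all $z$,
\begin{equation}\label{mid}
2F(s,y)\le F(s,y+\cM z)+F(s,y-\cM z)+2\la\cM z,z\ra
\end{equation}
at the point $y=\eta(s)$.

We show that countably many pairs $(\xi,u)$ produce a dense set of points $\eta(s)$. Let $r\in(0,T)$ be rational and $y=(\alpha,\beta,\gamma)\in\mathbb Q^\ell$. On $[r,T]$, solve the differential equation in \eqref{state} forward from $Y(r)=\alpha$, with $Z\equiv\beta$ and $u\equiv\gamma$, and put $\xi=Y(T)$. On $[0,r]$, solve it backward from $Y(r)=\alpha$ with $u=0$. The concatenation is the state of this pair $(\xi,u)$. Its mean satisfies
\[
|\eta(s)-y|\le K(1+|y|)(s-r),\qquad s>r .
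\]
So, for every $s>0$, these means are dense in $\RR^\ell$. By continuity, \eqref{mid} holds for a.e.\ $s$ and all $y,z$. This is midpoint convexity of the continuous functions in \eqref{C}, and hence convexity.

\medskip
\noindent\emph{Proof of (iv).} Here $K$ may also depend on $\|\xi\|_2$, but not on $L$. Let $(u,\nu)$ solve Problem (b). From $\bar J(u,\nu)\le J(0)\le K$ and \eqref{coer}, we get $\|u\|+\mu\le K$. Then \eqref{est1} and \eqref{adj} give $\|X\|_c\le K$. On $V_s$, the following three functions of $h$ are convex:
\[
F(s,\eta+h),\qquad q_s(h)-K^{-1}|h|^2,\qquad -2\,\E\la X(s),b(s,\eta+h)\ra+KL|h|^2 .
\]
So $\Phi_s$ is strictly convex on $V_s$ when $L<K^{-2}$. By (ii), $\nu_s$ is then a Dirac mass. Having mean zero, it equals $\delta_0$. By (i), $u$ is optimal.

\medskip
\noindent\emph{Proof of (v).} An optimal control exists by (iii), and it gives a solution of \eqref{cons} by (ii). Conversely, let $(\eta,\lambda)$ solve \eqref{cons} with $\nu_s=\delta_0$, and let $(X,\Theta)$ be the associated solution of \eqref{sys}. Then $\Theta$ is the state of its control $u$, the relation \eqref{adj} holds, and $\rho=0$. The function $H(s,\cdot)$ is convex, so \eqref{diff} gives
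\[
J(u')-J(u)\ge\delta\|u'-u\|^2\quad\text{for all }u'\in\cU .
\]
Thus $u$ is the unique optimal control. It determines $\eta$, and then $X$ and $\lambda$ through \eqref{adj}.

For the data \eqref{LQ}, system \eqref{cons} is \eqref{fred}. Its linear part is
\[
(\eta,\lambda)\longmapsto\big(\eta-\cP\eta+\cK\lambda,\ \ \lambda-\bar{\cQ}\eta+\E[\bar D^\top X]\big),
\]
where $X$ is computed with $\xi=0$. The operators $\cP$ and $\cK-\cM$ are compact. If $(\eta_k,\lambda_k)\wto0$, then \eqref{est2} shows that $X_k(s)\wto0$ in $L^2(\Omega)$ for each $s$, with a uniform bound. So $\E[\bar D^\top X_k]\to0$ pointwise and boundedly, hence in $\LL$. The last term is therefore compact as well.

What remains is the multiplication operator $\left(\begin{smallmatrix}I&\cM\\-\bar{\cQ}&I\end{smallmatrix}\right)$. It is boundedly invertible, because $(I+\cM\bar{\cQ})^{-1}$ is bounded by \eqref{mat1}. The linear part is thus Fredholm of index zero. It is injective by the uniqueness just proved, applied with $\xi=0$. Hence it is boundedly invertible. \qed

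\end{document}
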